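# Stable-Set Form of the Vectorial Ekeland-Type Variational Principle for Nonconvex Perturbation Sets and Its Best Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eshghinezhad and Fakhar proved an Ekeland-type principle for vector-valued half distances perturbed by the Minkowski functional $p_S$ of a bounded convex set $S$. The points it produces form a stable set in the sense of von Neumann and Morgenstern. We determine how much of this survives when $S$ is only uniformly star-shaped and $p_S(u+v)\le k(p_S(u)+p_S(v))$. Under their assumptions on the bifunction, and with $S$ or the domain locally complete, a stable set exists if the two perturbation constants are allowed to differ by any factor $L>k$. No factor $L<k$ suffices in general: in every infinite-dimensional Banach space there is a counterexample in which the objective is linear and $S$ is a union of three balls of equivalent norms. The factor $1$ suffices for a union of two convex sets that absorb each other, and for continuous data in finite dimension.

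## 1. Introduction and Preliminaries

Ekeland's variational principle [1] leads from a given point $x_0$ to a point $z$ with two properties. The gain in passing from $x_0$ to $z$ covers the cost of the move, and no further move from $z$ pays for itself. The principle has been extended to scalar and vector bifunctions [2, 3] and to locally convex spaces [4, 5]. Eshghinezhad and Fakhar [6] combined these extensions, taking as the cost the Minkowski functional of a bounded convex set $S$. The assumptions on the bifunction have since been weakened; see [7, 8].

Less is known about dropping the convexity of $S$, that is, the triangle inequality for the cost. Qiu and Rolewicz [9] treat $p$-convex sets by means of $p$-homogeneous gauges, which are again subadditive. Bota, Molnár and Varga [10] use a series of perturbations in $b$-metric spaces. Boonyam, Chaipunya and Kumam [11] use an iteration of Borwein–Preiss type for non-triangular distances. These results all produce a single point. If the cost is $p_S$ itself, a single point cannot in general have both of Ekeland's properties, even up to a constant factor (Proposition 2.1).

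We show that the principle does survive as a statement about a set of points, and we find the best constant. Theorem 2.2 gives the upper bound and Theorem 3.3 the matching lower bound. Theorems 2.5 and 2.6 show that a counterexample of this kind needs both three convex pieces and infinite dimension. We know of no earlier treatment of this form of the principle.

Several ideas come from the theory of kernels of directed graphs. The two-step estimate in Theorem 2.2 was suggested by the theorem of Chvátal and Lovász [13]. Theorem 2.5 is an analogue of a theorem of Sands, Sauer and Woodrow [14], and its proof adapts the fixed-point method of Fleiner [15]. The lower bound is a geometric realization of Yablo's paradox [16], whose relation to kernels is discussed in [17].

Let $E$ be a real Hausdorff locally convex space. A sequence is *locally convergent* (*locally Cauchy*) if it is convergent (Cauchy) in the normed space spanned by some bounded absolutely convex set. A set is *locally closed* if it contains the local limits of its sequences. It is *locally complete* if each of its locally Cauchy sequences has a local limit in it. In a Banach space these are the usual notions.

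Let $Y$ be a Hausdorff locally convex space ordered by a closed convex cone $C\ne Y$, and fix $e\in\operatorname{int}C$. Let $X\subseteq E$ be nonempty and locally closed. As in [6], we consider $f:X\times X\to Y$ such that, for all $x,y,z\in X$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,z)\le_C f(x,y)+f(y,z)$;
- (A3) $f(x,\cdot)$ is $C$-bounded from below;
- (A4) $\{y\in X: f(x,y)\le_C re\}$ is locally closed for every $r\in\mathbb R$.

Let $S\subseteq E$ be nonempty, bounded, locally closed and *star-shaped*, which means $tS\subseteq S$ for $0\le t\le1$. Put $p_S(u)=\inf\{t>0:u\in tS\}\in[0,+\infty]$. Then $p_S(u)>0$ for $u\neq0$, and $\{p_S\le a\}=aS$ for $a>0$. An expression containing $(+\infty)e$ is understood not to belong to $-C$. Our completeness assumption is:

- (B) $S$ or $X$ is locally complete.

**Theorem 1.1** (see [6, Theorem 2.5]). *Assume (A1)–(A4) and (B), and let $S$ be convex. For every $\varepsilon>0$ and $x_0\in X$ there is $z\in X$ such that*

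1. $f(x_0,z)+\varepsilon p_S(z-x_0)e\le_C0$;
2. $f(z,x)+\varepsilon p_S(x-z)e\not\le_C0$ *for all* $x\in X\setminus\{z\}$.

**Definition 1.2.** Let $\varepsilon>0$ and $L\ge1$. A set $K\subseteq X$ is *$L$-stable* (for $f$, $S$, $\varepsilon$) if

- (S1) for every $x_0\in X$ there is $z\in K$ with $f(x_0,z)+\varepsilon p_S(z-x_0)e\le_C0$;
- (S2) $f(z,z')+L\varepsilon p_S(z'-z)e\notin-\operatorname{int}C$ for all $z,z'\in K$.

These are versions of the external and internal stability of [12]. For convex $S$, the points satisfying conclusion 2 of Theorem 1.1 form a $1$-stable set. Conversely, if $S$ is convex and $K$ is $1$-stable, then (S1) and the triangle inequality extend (S2) to all $z'\in X$. So for convex $S$, the existence of a $1$-stable set is Theorem 1.1 with $-\operatorname{int}C$ in place of $-C$ in conclusion 2.

**Definition 1.3.** The set $S$ is *uniformly star-shaped* if for every $\eta>0$ there is $\delta>0$ with $S+\delta S\subseteq(1+\eta)S$. For such a set, $k(S)$ is the least $k\ge1$ such that

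$$p_S(u+v)\le k\big(p_S(u)+p_S(v)\big)\qquad\forall u,v\in E.\tag{1.1}$$

The number $k(S)$ is finite, because $S+\delta S\subseteq2S$ gives $p_S(u+v)\le2\max\{p_S(u),p_S(v)/\delta\}$. Convex sets are uniformly star-shaped, with $k(S)=1$.

Let $\xi_e(y)=\inf\{r:y\le_Cre\}$ be the Gerstewitz function, and write $g=\xi_e\circ f$ throughout. By the standard properties of $\xi_e$ [6, Lemma 1.2], we have $g(x,x)=0$ and $g(x,z)\le g(x,y)+g(y,z)$. Each $g(x,\cdot)$ is bounded below and has locally closed sublevel sets. Moreover,

$$\begin{aligned}f(x,y)+te\le_C0&\iff g(x,y)+t\le0,\\ f(x,y)+te\notin-\operatorname{int}C&\iff g(x,y)+t\ge0.\end{aligned}\tag{1.2}$$

**Lemma 1.4.** *Assume (A1)–(A4) and (B). Let $(x_n)$ be a sequence in $X$ with $g(x_n,x_{n+1})\le0$ and $p_S(x_m-x_n)\le s_n<\infty$ for $m>n$, where $s_n\to0$. Then there is $z\in X$ such that, for all $n$,*

$$p_S(z-x_n)\le s_n,\qquad g(x_n,z)\le\sum_{l\ge n}g(x_l,x_{l+1})\le0.\tag{1.3}$$

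*Proof.* The sequence is Cauchy for the gauge of the absolutely convex hull of $S$. It lies both in $X$ and in a translate of a multiple of $S$. By (B) it has a local limit $z$, and $z\in X$. The first inequality holds because $x_n+sS$ is locally closed for each $s>s_n$.

For $m\ge m'>n$ we have $g(x_n,x_m)\le\sum_{n\le l<m'}g(x_l,x_{l+1})$. By (A4) the same bound holds for $g(x_n,z)$. Now let $m'\to\infty$. ∎

A *kernel* of a relation $\to$ on a set $A$ is a set $K\subseteq A$ such that a point $x\in A$ belongs to $K$ if and only if there is no $y\in K$ with $x\to y$. If there are no infinite paths, this condition defines $K$ by well-founded recursion. This gives the following classical fact.

**Lemma 1.5** (see [12]). *A relation with no infinite sequence $y_0\to y_1\to\cdots$ has a kernel.*

## 2. Vectorial Ekeland-Type Variational Principle for Nonconvex Sets

We first show why (S2) cannot be tested against all of $X$.

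**Proposition 2.1.** *Let $L\ge1$. Suppose that for every finite $X\subseteq E$, every $\phi:X\to\mathbb R$ and every $x_0\in X$ there is $z\in X$ with*

$$\phi(z)+p_S(z-x_0)\le\phi(x_0),\qquad \phi(x)+Lp_S(x-z)\ge\phi(z)\quad\forall x\in X.$$

*Then $\operatorname{conv}S\subseteq LS$.*

*Proof.* Let $u=\sum_{j=1}^nt_ju_j\ne0$, where $u_j\in S$, $t_j>0$ and $\sum t_j\le1$. After deleting blocks of terms with sum zero, we may assume that the partial sums $x_0=0,x_1,\dots,x_n=u$ are distinct. Take $L'>L$ and put $\phi(x_j)=-L'(t_1+\dots+t_j)$. For $j<n$, the second inequality fails with $z=x_j$ and $x=x_{j+1}$. Hence $z=u$, and the first inequality gives $p_S(u)\le L'$. Let $L'\downarrow L$. ∎

For stable sets, only sums of two vectors matter.

**Theorem 2.2.** *Assume (A1)–(A4) and (B), and let $S$ be uniformly star-shaped. Then an $L$-stable set exists for every $\varepsilon>0$ and every $L>k(S)$.*

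*Proof.* Write $k=k(S)$. After rescaling $f$, we may assume that $L\varepsilon=1$. Choose $\theta>0$ with

$$k\theta\le\tfrac12,\qquad S+2\theta S\subseteq(L/k)S.\tag{2.1}$$

For $j\ge1$, write $x\to_jy$ if

$$g(x,y)+p_S(y-x)<0\quad\text{and}\quad g(x,y)<-\theta^j.\tag{2.2}$$

An infinite sequence $y_0\to_jy_1\to_j\cdots$ would give $g(y_0,y_n)\le-n\theta^j$, contrary to (A3). Put $A_0=X$, and let $A_j$ be a kernel of $\to_j$ on $A_{j-1}$, given by Lemma 1.5. Set $K=\bigcap_jA_j$. The first inequality in (2.2) implies the second for large $j$, so $K$ satisfies (S2).

To prove (S1), fix $x_0\in X$. We may assume $x_0\notin K$, since otherwise $z=x_0$ works. Define $x_j\in A_j$ recursively. If $x_{j-1}\in A_j$, put $x_j=x_{j-1}$. Otherwise choose $x_j\in A_j$ with $x_{j-1}\to_jx_j$. With $d_j=-g(x_{j-1},x_j)$, we have

$$p_S(x_j-x_{j-1})\le d_j,\qquad d_j>\theta^j\ \text{ if }x_j\ne x_{j-1},\qquad d_j\le\theta^{j-1}\ \text{ if }j\ge2.\tag{2.3}$$

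The last inequality holds because $x_{j-1}$ and $x_j$ both lie in $A_{j-1}$, which contains no pair related by $\to_{j-1}$. Iterating (1.1), we obtain for $m>n\ge1$

$$p_S(x_m-x_n)\le\sum_{l\ge1}k^l\theta^{n+l-1}\le2k\theta^n.$$

By Lemma 1.4 there is $z\in X$ with

$$p_S(z-x_n)\le2k\theta^n,\qquad g(x_n,z)\le0\qquad\forall n\ge1.\tag{2.4}$$

We claim that $z\in K$. Otherwise $z\in A_{j-1}\setminus A_j$ for some $j$, so $z\to_jy$ for some $y\in A_j$. By (2.4), $g(x_n,y)\le g(z,y)$. Since $S$ is uniformly star-shaped, (2.4) also gives $\limsup_np_S(y-x_n)\le p_S(y-z)$. Hence $x_n\to_jy$ for large $n$. This is impossible, because $x_n\in A_j$ for $n\ge j$.

Finally, let $j$ be the first index with $x_j\ne x_0$, and put $d=d_j+d_{j+1}$, so that $d>\theta^j$. By (1.1), (2.3) and (2.4),

$$x_{j+1}-x_0\in kdS,\qquad z-x_{j+1}\in2\theta kdS.$$

By (2.1), $z-x_0\in LdS$, that is, $\varepsilon p_S(z-x_0)\le d$. On the other hand,

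$$g(x_0,z)\le g(x_0,x_{j+1})+g(x_{j+1},z)\le-d.$$

Now (1.2) gives (S1). ∎

In [6, Theorem 2.1], the first conclusion holds for all seminorms of a given family and the second for some seminorm. This corresponds to taking for $S$ an intersection of balls. Taking their union exchanges the quantifiers.

**Corollary 2.3.** *Let $E$ be a Banach space, and let $(p_\lambda)_{\lambda\in\Lambda}$ be a nonempty family of norms with $\|\cdot\|\le p_\lambda\le\kappa\|\cdot\|$. Assume (A1)–(A4). For $\varepsilon>0$ and $L>(1+\kappa)/2$ there is $K\subseteq X$ such that*

1. *for every $x_0\in X$ there are $z\in K$ and $\lambda\in\Lambda$ with $f(x_0,z)+\varepsilon p_\lambda(z-x_0)e\le_C0$;*
2. *$f(z,z')+L\varepsilon p_\mu(z'-z)e\not\le_C0$ for all distinct $z,z'\in K$ and all $\mu\in\Lambda$.*

*Proof.* The function $\rho=\inf_\lambda p_\lambda$ satisfies

$$\rho(u+v)\le\rho(u)+\kappa\|v\|\le\rho(u)+\kappa\rho(v).\tag{2.5}$$

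So $S=\{\rho\le1\}$ is closed, bounded and uniformly star-shaped, and $p_S=\rho$. Averaging (2.5) with the inequality obtained by exchanging $u$ and $v$ gives $k(S)\le(1+\kappa)/2$. Apply Theorem 2.2 with $\varepsilon'>\varepsilon$ and $L'>(1+\kappa)/2$ chosen so that $L'\varepsilon'<L\varepsilon$. The conclusions follow because $\rho(u)>0$ for $u\ne0$. ∎

A direct application of Theorem 1.1 to $\|\cdot\|$ gives only $L=\kappa$. In the next example, no one-point statement gives any finite factor.

**Example 2.4.** Let $0<p<1$, let $E=\ell_1$, and let $S$ be the unit ball of $\ell_p$. This set is closed and bounded in $E$. Since $\|\cdot\|_p^p$ is subadditive, $S$ is uniformly star-shaped, and $k(S)=2^{1/p-1}$. The average of $n$ distinct basis vectors has $p_S$-value $n^{1/p-1}$. So the one-point statement of Proposition 2.1 fails for every $L$. Nevertheless, $L$-stable sets exist for every $L>2^{1/p-1}$.

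There are two situations in which no factor is lost.

**Theorem 2.5.** *Let $S=S_1\cup S_2$, where $S_1,S_2$ are locally closed, bounded convex sets containing $0$, with $S_1\subseteq aS_2$ and $S_2\subseteq aS_1$ for some $a>0$. Assume (A1)–(A4) and (B). Then a $1$-stable set exists for every $\varepsilon>0$.*

*Proof.* Put $c_i(x,y)=g(x,y)+\varepsilon p_{S_i}(y-x)$. Each $c_i$ satisfies the triangle inequality, and $p_S=\min\{p_{S_1},p_{S_2}\}$. For $A\subseteq X$ let

$$\Phi_i(A)=\{x\in X:c_i(x,y)\ge0\ \ \forall y\in A\}.$$

Both maps reverse inclusion. By the Knaster–Tarski theorem applied to $\Phi_2\circ\Phi_1$, there are sets $A,B$ with $B=\Phi_1(A)$ and $A=\Phi_2(B)$. Then $K=A\cap B$ satisfies (S2) with $L=1$.

We claim that every $x_0\in A$ admits $z\in K$ with $c_1(x_0,z)\le0$. Given $x_n\in A$, put $T_n=\{y\in A:c_1(x_n,y)\le0\}$, and choose $x_{n+1}\in T_n$ with

$$g(x_n,x_{n+1})\le\inf_{y\in T_n}g(x_n,y)+2^{-n}.$$

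The series $\sum g(x_n,x_{n+1})$ has nonpositive terms, and it converges by (A2) and (A3). Apply Lemma 1.4 to $S_1$, with $s_n=-\varepsilon^{-1}\sum_{l\ge n}g(x_l,x_{l+1})$. We obtain $z\in X$ with $c_1(x_n,z)\le0$ and $c_2(x_n,z)\le\varepsilon as_n$.

For $y\in B$ we have $0\le c_2(x_n,y)\le\varepsilon as_n+c_2(z,y)$. Letting $n\to\infty$ shows that $z\in\Phi_2(B)=A$.

If $y\in A$ and $c_1(z,y)\le0$, then $y\in T_n$ for all $n$. Hence

$$g(x_n,x_{n+1})-2^{-n}\le g(x_n,y)\le g(z,y).$$

In the limit $g(z,y)\ge0$, so $c_1(z,y)\ge0$. Thus $z\in\Phi_1(A)=B$, and the claim is proved.

By symmetry, every $y\in B$ admits $z\in K$ with $c_2(y,z)\le0$. If $x_0\notin A$, then $c_2(x_0,y)<0$ for some $y\in B$, and so $c_2(x_0,z)<0$ for the corresponding $z$. This proves (S1). ∎

**Theorem 2.6.** *Let $\dim E<\infty$, let $p_S$ be finite and continuous, and let $f$ be continuous and satisfy (A1)–(A4). Then a $1$-stable set exists for every $\varepsilon>0$.*

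*Proof.* Put $c(x,y)=g(x,y)+\varepsilon p_S(y-x)$. By (A1) and (A2), the relation $c(x,y)<0$ has no cycles. So it has a kernel $K_F$ on every nonempty finite set $F\subseteq X$.

Take an ultrafilter on the family of these sets which contains $\{F:x\in F\}$ for each $x\in X$. Let $K$ consist of all limits, along this ultrafilter, of selections $z_F\in K_F$. By continuity, $c\ge0$ on $K\times K$.

Given $x_0\in X$, choose $z_F\in K_F$ so that $c(x_0,z_F)\le0$ whenever $x_0\in F$. The set $\{y\in X:c(x_0,y)\le0\}$ is closed, and it is bounded by (A3). So $(z_F)$ has a limit in this set, and the limit belongs to $K$. ∎

## 3. A Lower Bound for the Constant

In this section we show that the constants in Theorem 2.2 and Corollary 2.3 cannot be lowered. We construct a directed graph without a kernel. We then place it in a Banach space so that the cost of a move is about equal to the gain along the arcs, and at least about $k$ times the gain between all other pairs.

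Fix $0<\delta<1/2$ and an integer $T\ge10$ with $3/(6T-27)\le\delta$. Take vertices $a_0,a_1,\dots$, called *hubs*. For each pair $n<m$, join $a_n$ to $a_m$ by a directed path $P_{nm}$ with $6T(m-n)-3$ arcs, all of whose interior vertices are new. We call these paths *branches*, and we denote the vertex set by $V$. The number of arcs in a branch is odd and divisible by $3$.

**Lemma 3.1.** *This graph has no kernel.*

*Proof.* Let $K$ be a kernel. An interior vertex of a branch has exactly one successor, so it belongs to $K$ if and only if that successor does not. The first interior vertex of $P_{nm}$ is an even number of arcs from $a_m$, so it belongs to $K$ if and only if $a_m$ does. Consequently

$$a_n\in K\iff a_m\notin K\ \text{ for all }m>n.\tag{3.1}$$

If $a_n\in K$, then no later hub is in $K$, and (3.1) gives $a_{n+1}\in K$, a contradiction. So no hub is in $K$, and then (3.1) gives $a_0\in K$, again a contradiction. ∎

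Colour the arcs of each branch $1,2,3,1,2,3,\dots$. The colours then follow this cyclic order along every directed path.

Give the first twelve and the last twelve arcs of $P_{nm}$ *duration* $1$. Give its other arcs duration

$$1+\frac{3}{6T(m-n)-27}\in[1,1+\delta].$$

The total duration of $P_{nm}$ is $6T(m-n)$. So there is a function $\tau$ on $V$, with $\tau(a_n)=6Tn$, which increases along each arc by its duration.

For $i=1,2,3$, define $\tau_i$ on $V$ as follows. It equals $\tau$ at the hubs, it is constant along arcs of colour $i$, and along any other arc it increases by $3/2$ times the duration. This is consistent, because the arcs in each block of colours $1,2,3$ have equal durations. The functions $\tau_i$ and $\tau$ agree at the ends of each block, and

$$|\tau_i-\tau|\le1+\delta\le3/2.\tag{3.2}$$

Put $\phi=\exp(-\delta\tau)$ and $h_i=\frac23\exp(-\delta\tau_i)$. For a branch $P=P_{nm}$, put

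$$h_{P,i}(v)=\begin{cases}\min\{h_i(a_n)-h_i(v),\ h_i(v)-h_i(a_m)\},&v\in P,\\0,&v\notin P.\end{cases}$$

Adjoin a point $\infty$, incident with no arcs, at which $\phi$, $h_i$ and $h_{P,i}$ all vanish. Let $H_i$ be the family consisting of $h_i$ and all the $h_{P,i}$, and set

$$D(u,v)=\phi(u)-\phi(v),\qquad Q_i(u,v)=\sup_{h\in H_i}|h(u)-h(v)|.$$

Below, $O(\delta)$ denotes a quantity whose modulus is at most an absolute constant times $\delta$.

**Lemma 3.2.** *The following statements hold.*

1. *If $(u,v)$ is an arc of colour $i$, then $Q_i(u,v)=0$, and $Q_j(u,v)\le(1+O(\delta))D(u,v)$ for all $j$.*
2. *If $u,v\in V\cup\{\infty\}$, $D(u,v)>0$ and $(u,v)$ is not an arc, then $Q_i(u,v)\ge(\frac12-O(\delta))D(u,v)$ for all $i$.*
3. *For each $R$ there is $c>0$ such that any two distinct vertices with $\tau\le R$ differ by at least $c$ in one of the functions $\phi$, $h_{P,i}$.*

*Proof.* On an arc $(u,v)$, the definitions and (3.2) give $D(u,v)=(1+O(\delta))\delta\phi(u)$ and

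$$h_i(u)-h_i(v)=\begin{cases}0,&\text{if the arc has colour }i,\\(1+O(\delta))\,\delta\phi(u),&\text{otherwise.}\end{cases}\tag{3.3}$$

Also $|h_{P,i}(u)-h_{P,i}(v)|\le h_i(u)-h_i(v)$, and the left side is zero if the arc is not in $P$. This proves part 1.

For part 2, we first record a consequence of (3.3). If $r\in\{2,12\}$ and $w$ lies on a branch $P$ at least $r$ arcs from both ends, then

$$h_{P,i}(w)\ge\big(\lfloor2r/3\rfloor-O(\delta)\big)\delta\phi(w).\tag{3.4}$$

Indeed, among any $r$ consecutive arcs, at least $\lfloor2r/3\rfloor$ have colour different from $i$.

If $v=\infty$, part 2 follows from $h_i(u)\ge\frac23\exp(-3\delta/2)\phi(u)$. So let $u,v\in V$, and put $\Delta=\tau(v)-\tau(u)>0$ and $\Delta_i=\tau_i(v)-\tau_i(u)$. The required estimate holds whenever

$$\Delta_i\ge\beta\Delta,\qquad\beta=\frac3{4(1+\delta)}.\tag{3.5}$$

To see this, use (3.2) and the concavity of $1-\exp(-t)$:

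$$h_i(u)-h_i(v)=h_i(u)\big(1-\exp(-\delta\Delta_i)\big)\ge\tfrac23\exp(-3\delta/2)\,\beta\,D(u,v).$$

We distinguish three cases.

*Case 1.* Let $\Delta\ge12$. By (3.2), $\Delta_i\ge\Delta-3\ge3\Delta/4$, so (3.5) holds.

*Case 2.* Suppose that a directed path with $r$ arcs leads from $u$ to $v$. Then $r\ge2$, and at least $r-\lceil r/3\rceil\ge r/2$ of these arcs have colour different from $i$. Hence $\Delta_i\ge3r/4$. Since $\Delta\le(1+\delta)r$, (3.5) holds.

*Case 3.* Suppose that $\Delta<12$ and no directed path leads from $u$ to $v$. Then no branch contains both vertices. Moreover,

$$\phi(v)=(1+O(\delta))\phi(u),\qquad D(u,v)\le\Delta\,\delta\phi(u).$$

If one of $u,v$ is at least twelve arcs from both ends of its branch, (3.4) gives $Q_i(u,v)\ge(8-O(\delta))\delta\phi(u)$, which suffices.

Otherwise each of $u,v$ is joined to a hub, along a branch, by fewer than twelve arcs, all of duration $1$. Since $6T>36$, this is the same hub $a$ for both. On such vertices $\tau$ is an integer, and $\tau_i-\tau$ depends only on $\tau$ modulo $3$. So $\Delta_i$ equals the increment of $\tau_i$ along a cyclically coloured path of $\Delta$ arcs of duration $1$. If $\Delta\ge2$, the count in Case 2 gives (3.5).

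It remains to treat $\Delta=1$. Neither vertex equals $a$, since there is no directed path from $u$ to $v$. Thus $\tau(u)-\tau(a)$ and $\tau(v)-\tau(a)$ are consecutive nonzero integers. One of the two vertices is therefore at least two arcs from both ends of its branch. Now (3.4) gives $Q_i(u,v)\ge(1-O(\delta))\delta\phi(u)$, which suffices. This proves part 2.

For part 3, if the two vertices lie on a common branch, their $\tau$-values differ by at least $1$, and we use $\phi$. Otherwise one of them, say $w$, is interior to a branch $P$ that does not contain the other. Let $i$ be the colour of neither arc at $w$. Then $h_{P,i}(w)$ is at least the smaller of the decrements of $h_i$ on these two arcs. This is at least $c'\phi(w)\ge c'\exp(-\delta R)$, where $c'>0$ depends only on $\delta$. ∎

**Theorem 3.3.** *Let $E$ be any infinite-dimensional Banach space, and let $1\le L<k$. There are equivalent norms $N,p_1,p_2,p_3$ on $E$ with*

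$$N\le p_i\le(2k-1)N,\tag{3.6}$$

*a countable closed bounded set $X\subseteq E$, a functional $x^*\in E^*$ and $\varepsilon>0$ such that:*

1. *$S=\bigcup_{i=1}^3\{p_i\le1\}$ is closed, bounded and uniformly star-shaped, with $k(S)\le k$;*
2. *$f(x,y)=x^*(y-x)e$ satisfies (A1)–(A4), and (B) holds;*
3. *there is no $L$-stable set for $f$, $S$, $\varepsilon$.*

*Proof.* Choose $\varepsilon$ with $1/k<\varepsilon<1/L$. We use the graph above, with $\delta$ small in terms of $k$, $L$ and $\varepsilon$. Let $J$ be the countable index set formed by $\phi$ and the three families $H_i$.

The space $E$ contains a normalized basic sequence [18, Theorem 1.a.5]. Extending its coefficient functionals by the Hahn–Banach theorem, we obtain a biorthogonal system $(b_h,b_h^*)_{h\in J}$ with $\|b_h\|=1$ and $\sup_h\|b_h^*\|<\infty$. For $v\in V\cup\{\infty\}$ put

$$\hat v=\sum_{h\in J}h(v)\,b_h.$$

This sum has at most seven nonzero coefficients, each at most $2\phi(v)$. Let $X$ be the set of all $\hat v$.

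By Lemma 3.2(3), the map $v\mapsto\hat v$ is injective, and the points with $\tau(v)\le R$ are uniformly separated for each $R$. Also $\hat v\to0=\widehat\infty$ as $\tau(v)\to\infty$. Hence $X$ is closed and bounded.

Define $x^*=b_\phi^*$ and

$$N(x)=\max\Big\{\frac{\|x\|}7,\ \sup_{h\in J}|b_h^*(x)|\Big\},\qquad p_i(x)=N(x)+2(k-1)\sup_{h\in H_i}|b_h^*(x)|.$$

These are equivalent norms satisfying (3.6), and $p_S=\min_ip_i$. Part 1 follows from the argument after (2.5), with $N$ as the norm and $\kappa=2k-1$. Part 2 holds because $x^*$ is continuous and $X$ is closed and bounded. Note that $g(\hat u,\hat v)=-D(u,v)$.

Let $(u,v)$ be an arc of colour $i$. Then $\hat v-\hat u$ has at most seven nonzero coefficients, so Lemma 3.2(1) gives

$$p_S(\hat v-\hat u)\le p_i(\hat v-\hat u)=N(\hat v-\hat u)\le(1+O(\delta))D(u,v).$$

Since $L\varepsilon<1$, for small $\delta$ we obtain

$$g(\hat u,\hat v)+L\varepsilon p_S(\hat v-\hat u)<0\qquad\text{for every arc }(u,v).\tag{3.7}$$

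Now let $u\ne v$, and suppose that $(u,v)$ is not an arc. If $D(u,v)>0$, then $N(\hat v-\hat u)\ge D(u,v)$, and Lemma 3.2(2) gives, for every $i$,

$$p_i(\hat v-\hat u)\ge D(u,v)+2(k-1)Q_i(u,v)\ge\big(k-(k-1)O(\delta)\big)D(u,v).$$

Since $\varepsilon k>1$, for small $\delta$ we obtain

$$g(\hat u,\hat v)+\varepsilon p_S(\hat v-\hat u)>0.\tag{3.8}$$

If $D(u,v)\le0$, then (3.8) holds because $\hat u\ne\hat v$.

Suppose that $K$ is $L$-stable, and let $K_0=\{v\in V:\hat v\in K\}$. By (S2) and (3.7), no arc joins two vertices of $K_0$. By (S1) and (3.8), every vertex outside $K_0$ sends an arc into $K_0$. So $K_0$ is a kernel, contrary to Lemma 3.1. ∎

**Remark 3.4.** Take $k=(1+\kappa)/2$ and equip $E$ with the norm $N$. By (3.6), the number $(1+\kappa)/2$ in Corollary 2.3 cannot be decreased for any $\kappa>1$. Thus three norms already force the same threshold as an arbitrary family.

## 4. Equivalences

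We now combine the upper and lower bounds. Let $E$ be a Banach space, let $m\ge1$ be an integer, and let $k>1$. Call $L\ge1$ *admissible* for $(E,m,k)$ if an $L$-stable set exists whenever:

- $S$ is a union of $m$ closed unit balls of equivalent norms on $E$, and $k(S)\le k$;
- $X\subseteq E$ is nonempty and closed, and $\varepsilon>0$;
- $f$ is continuous and satisfies (A1)–(A4).

**Theorem 4.1.** *The following statements are equivalent:*

1. *$m\le2$ or $\dim E<\infty$;*
2. *$L=1$ is admissible for $(E,m,k)$;*
3. *some $L<k$ is admissible for $(E,m,k)$.*

*If they fail, the infimum of the admissible constants is exactly $k$.*

*Proof.* Statement 1 implies statement 2 by Theorems 2.5 and 2.6. Statement 2 implies statement 3 because $k>1$.

If statement 1 fails, Theorem 3.3 shows that no $L<k$ is admissible; when $m>3$, we repeat one of the three balls. Hence statement 3 implies statement 1.

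Finally, a finite union of balls of equivalent norms is uniformly star-shaped, as in (2.5). So every $L>k$ is admissible by Theorem 2.2. ∎

**Remark 4.2.** (a) The constant $k$ is best possible for the class of sets with $k(S)\le k$. Individual sets can do better, as Theorem 2.5 shows.

(b) When the statements of Theorem 4.1 fail, we have not decided whether the endpoint $L=k$ is itself admissible.
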